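# MULTILEVEL CONVEX PROBLEMS ON A SYMMETRIC HADAMARD MANIFOLD NEED EXACTLY min{DEPTH, RANK} NESTED LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical problems on a finite dimensional Hadamard manifold. In these problems, $m-1$ geodesic convex functions are minimized in succession over the zeros of a monotone vector field with everywhere defined resolvent, and a weak contraction then selects one point. The viscosity approach spends one nested limit on each of the $m$ upper levels. We give a method that needs only $\min\{m,r\}$ limits, where $r$ is the largest dimension of a tangent subspace on which the sectional curvature vanishes. It requires no smoothness, error bound or boundedness assumption. On a symmetric Hadamard manifold $r$ is the rank, and we prove that no deterministic method which reads the data with arbitrarily small positive errors can use fewer limits. If the intermediate levels are continuous monotone variational inequalities, then $\min\{m,\dim\mathbb M\}$ limits suffice, and this number is necessary in Euclidean and real hyperbolic spaces. The results concern convergence, not computational cost.

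**Key Words and Phrases:** Hierarchical variational inequalities, multilevel optimization, viscosity methods, weak contractions, Hadamard manifolds, symmetric spaces, nested limits.

**2020 Mathematics Subject Classification:** 49J40, 47H05, 47J25, 90C25, 53C35, 26A21.

## 1. Introduction

A hierarchical problem selects a point in stages. Each stage is an optimization problem or a variational inequality whose feasible set is the solution set of the preceding stage. Such problems arise, for example, in power control for networks; see [4, 13, 27]. A standard tool for solving them is the viscosity method of Moudafi [20].

On Hadamard manifolds, viscosity methods were developed by Al-Homidan, Ansari, Babu and Yao [2] and by Ansari, Babu and Zeeshan [3]. The problem in [3] is a variational inequality, generated by a weak contraction, over the zeros of a monotone vector field $A$. It has one upper level, and it is solved by letting one parameter tend to its limit.

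With $m$ upper levels, given by vector fields $B_1,\dots,B_m$, the natural recipe is to solve
$$\mathbf 0\in A(x)+t_1\big(B_1(x)+t_2(B_2(x)+\dots+t_mB_m(x))\big)$$
and to let $t_1\to0$, then $t_2\to0$, and so on. Each parameter must be negligible in comparison with the next, to an extent that is not known in advance. It is therefore important to know when these limits can be merged. Moudafi and Maingé [21] and Xu [27] asked this question for a particular two-parameter scheme, and it was answered negatively in [10]. Single-loop methods for several levels are known under additional assumptions on the parameters and the solution sets [7, 24]. For recent work on two levels we refer to [5] and, on Hadamard manifolds, to [9].

The purpose of this paper is to determine how many nested limits such a problem really needs, whatever method is used. We prove the following, for the problems and methods defined in Section 3.

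1. If the intermediate levels are convex minimization problems, then $\min\{m,\operatorname{rk}\mathbb M\}$ limits suffice. Here $\operatorname{rk}\mathbb M$ is the largest dimension of a tangent subspace of zero sectional curvature.
2. If $\mathbb M$ contains a flat $k$-dimensional cube, then every deterministic method that works with approximate data needs at least $\min\{m,k\}$ limits. Hence the exact number on a symmetric Hadamard manifold is $\min\{m,\operatorname{rank}\mathbb M\}$.
3. If continuous monotone variational inequalities are allowed as intermediate levels, then $\min\{m,\dim\mathbb M\}$ limits suffice. This number is exact in constant curvature.

Thus arbitrarily deep hierarchies collapse, at a height fixed by the geometry. On the $p\times p$ positive definite matrices, convex hierarchies of any depth need at most $p$ limits, although the dimension is $p(p+1)/2$. On hyperbolic space one limit solves every convex hierarchy, whereas deep hierarchies of variational inequalities need as many limits as there are dimensions. We are not aware of an earlier general bound that is independent of the depth, even in $\mathbb R^n$.

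Counting nested limits is the idea behind Hansen's solvability complexity index [11], and the notion of convergence that we use goes back to Katětov [14]. The computability of fixed points of nonexpansive mappings was studied by Neumann [22], who also encodes a convex set, known only from outside, as a fixed point set. A different dimension hierarchy for convex sets is due to Le Roux and Pauly [16]. Our geometric lemma can be seen as a curved counterpart of Mangasarian's observation [19] that the gradient is constant on the solution set of a convex program.

The paper is organized as follows. Section 2 collects the tools. Section 3 formulates the problems and the class of methods. Section 4 presents the method and proves its convergence. Section 5 proves the lower bounds and derives the exact values. Section 6 contains examples.

## 2. Preliminaries

**2.1. Basic concepts from manifolds.** Throughout, $\mathbb M$ is a smooth Hadamard manifold of finite positive dimension, $d$ is its distance, and "convex" means geodesic convex. The sign of the curvature tensor $\mathcal R$ is chosen so that $\langle\mathcal R(u,v)v,u\rangle\le0$. We use the following standard facts [3, 6, 25, 26].

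The norm of a Jacobi field is a convex function, and
$$d^2(x,z)+d^2(z,y)-2\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le d^2(x,y).\tag{2.1}$$
The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. For $z\in C$, we have $z=P_C(x)$ if and only if $\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le0$ for all $y\in C$. The function $\frac12d^2(\cdot,C)$ is convex and $C^1$, with gradient $-\exp_x^{-1}P_C(x)$.

A convex function $G:\mathbb M\to\mathbb R$ is locally Lipschitz. Its directional derivative $G'(x;\cdot)$ is finite and sublinear, and it can be computed along any smooth curve with the given initial velocity.

**Theorem 2.1** ([8, Theorem 1.6]). *A nonempty closed convex set $C$ is the closure of a connected, embedded, totally geodesic submanifold $C^\circ$ which is relatively open in $C$.*

We put $\dim C=\dim C^\circ$ and
$$L_x(C)=\operatorname{span}\{\exp_x^{-1}y:y\in C\},\qquad x\in C.$$
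For $x\in C^\circ$ we have $L_x(C)=T_xC^\circ$.

**Lemma 2.2.** *For every $x\in C$, $\dim L_x(C)=\dim C$. Moreover, $L_x(C)$ depends continuously on $x\in C$.*

*Proof.* Since $C^\circ\subset\exp_xL_x(C)$, we have $\dim L_x(C)\ge\dim C$. Choose a basis of $L_x(C)$ of the form $\exp_x^{-1}y_1,\dots,\exp_x^{-1}y_k$ with $y_i\in C$. The vectors $\exp_{x'}^{-1}y_i$ remain independent for $x'$ near $x$, in particular at some points of $C^\circ$. Hence $k=\dim C$, and these vectors form a continuous local frame. □

**Definition 2.3.** A subspace $V\subset T_x\mathbb M$ is *null* if $\langle\mathcal R(u,v)v,u\rangle=0$ for all $u,v\in V$. The *curvature rank* of a nonempty closed convex set $C$ is
$$\operatorname{rk}C=\max\{\dim V:\ x\in C,\ V\subset L_x(C)\text{ is null}\}.$$

Both $\operatorname{rk}$ and $\dim$ are nondecreasing under inclusion, and they vanish exactly on singletons. If $\mathbb M$ is symmetric, then the null subspaces are the tangent spaces of flats [12, Chapter V]. In that case $\operatorname{rk}\mathbb M$ is the usual rank.

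**2.2. Basic concepts from nonlinear analysis.** A set-valued vector field $A$ is *monotone* if
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0,\qquad u\in A(x),\ v\in A(y).$$
Its resolvent is $J_\lambda^A(x)=\{z:\exp_z^{-1}x\in\lambda A(z)\}$. We always assume that $J_1^A$ is defined on all of $\mathbb M$. It is then single-valued and nonexpansive, and $A^{-1}(\mathbf0)=\operatorname{Fix}J_1^A$ is closed and convex [18].

A mapping $f:\mathbb M\to\mathbb M$ is a *weak contraction* [1] if
$$d(f(x),f(y))\le d(x,y)-\psi(d(x,y)).$$
Here $\psi$ is continuous, nondecreasing and unbounded, with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$. A weak contraction has a unique fixed point [23], and the field $x\mapsto-\exp_x^{-1}f(x)$ is monotone [3, Theorem 3.3].

**2.3. Nested limits.** A statement about $\mathbf n=(n_1,\dots,n_k)\in\mathbb N^k$ holds *eventually* if it holds for all large $n_k$, for all large $n_{k-1}$, …, for all large $n_1$. Each threshold may depend on the indices already chosen. Finitely many statements that hold eventually also hold simultaneously eventually. For numbers $e_{\mathbf n}\ge0$, the condition
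$$\limsup_{n_k\to\infty}\cdots\limsup_{n_1\to\infty}e_{\mathbf n}=0\tag{2.2}$$
means that, for every $\eta>0$, eventually $e_{\mathbf n}\le\eta$.

In a metrizable space, $\Sigma_1$ denotes the class of open sets, $\Pi_k$ the class of complements of $\Sigma_k$ sets, and $\Sigma_{k+1}$ the class of countable unions of $\Pi_k$ sets. In the Cantor space $\Omega=\{0,1\}^{\mathbb N}$ there is, for every $k$, a $\Sigma_k$ set that is not $\Pi_k$ [15, Theorem 22.4]. The next lemma is classical; compare [14].

**Lemma 2.4.** *Let $u_{\mathbf n}$, $\mathbf n\in\mathbb N^k$, $k\ge0$, be continuous real functions on a metrizable space. Apply upper and lower limits alternately in $n_1,\dots,n_k$, so that the outermost operation is an upper limit, and call the result $u$. Then $\{u<c\}\in\Sigma_{k+1}$ for every $c\in\mathbb R$.*

*Proof.* The case $k=0$ is clear. Otherwise write $u=\limsup_nv_n$. The induction hypothesis, applied to $-v_n$, gives $\{v_n\le c'\}\in\Pi_k$. Therefore
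$$\{u<c\}=\bigcup_{c'<c,\ c'\in\mathbb Q}\ \bigcup_N\ \bigcap_{n\ge N}\{v_n\le c'\}\in\Sigma_{k+1}.\qquad\square$$

## 3. Formulation of the Problems

**Definition 3.1.** A *level* is a function $\Phi:\mathbb M\times\mathbb M\to\mathbb R$ of one of two types:

- **(O)** $\Phi(x,y)=G(y)-G(x)$, where $G:\mathbb M\to\mathbb R$ is convex;
- **(V)** $\Phi(x,y)=\langle B(x),\exp_x^{-1}y\rangle$, where $B$ is a continuous monotone vector field on $\mathbb M$.

For a closed convex set $C$, put
$$\operatorname{Sol}(\Phi,C)=\{x\in C:\Phi(x,y)\ge0\text{ for all }y\in C\}.$$
A set $S$ is *neutral* for $\Phi$ if $\Phi=0$ on $S\times S$.

**Lemma 3.2.** *Let $\Phi$ be a level and let $C$ be nonempty, closed and convex.*

(a) *If $x\in C$ and $\Phi(x,y)\ge0$ for all $y\in C$ near $x$, then $x\in\operatorname{Sol}(\Phi,C)$.*

(b) *The set $\operatorname{Sol}(\Phi,C)$ is closed, convex and neutral for $\Phi$. It is nonempty if $C$ is compact.*

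*Proof.* Part (a) follows from $\Phi(x,\exp_xt\exp_x^{-1}y)\le t\Phi(x,y)$ for $0\le t\le1$.

In (b), closedness is clear, and neutrality follows from $\Phi(x,y)+\Phi(y,x)\le0$. The other assertions are clear for type (O), so consider type (V).

If $C$ is compact, apply Brouwer's theorem to $x\mapsto P_C(\exp_x(-B(x)))$ on a closed ball containing $C$. A fixed point is a solution. This argument uses only the continuity of $B$.

For convexity, let $p$ lie on the segment between two solutions $x_0,x_1$. By (a), we may intersect $C$ with a large ball and assume that it is compact. Let $z$ solve the variational inequality on $C$ for the field $x\mapsto B(x)-\exp_x^{-1}p$. Then
$$\langle\exp_z^{-1}p,\exp_z^{-1}x_i\rangle\le\Phi(z,x_i)\le-\Phi(x_i,z)\le0,\qquad i=0,1.$$
By (2.1), $d^2(p,z)+d^2(z,x_i)\le d^2(p,x_i)$. If $z\ne p$, this gives $d(z,x_0)+d(z,x_1)<d(x_0,x_1)$, which is impossible. Hence $z=p$, and $p$ is a solution for $B$. □

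A *hierarchical problem of depth $m\ge1$* consists of a monotone vector field $A$, intermediate levels $\Phi_1,\dots,\Phi_{m-1}$, and a weak contraction $f$. The last level is
$$\Phi_m(x,y)=-\langle\exp_x^{-1}f(x),\exp_x^{-1}y\rangle.$$
Define
$$C_0=A^{-1}(\mathbf0),\qquad C_j=\operatorname{Sol}(\Phi_j,C_{j-1}),\quad 1\le j\le m.\tag{3.1}$$
We assume that $C_{m-1}\ne\emptyset$. Then $C_m$ consists of the unique fixed point $\bar x$ of the weak contraction $P_{C_{m-1}}f$. The task is to find $\bar x$.

Let $\mathcal V_m$ be the class of all these problems, and let $\mathcal O_m$ be the subclass in which all intermediate levels are of type (O). Both classes carry the separable metrizable topology of locally uniform convergence of $J_1^A$, $f$ and $\Phi_1,\dots,\Phi_{m-1}$.

**Special cases.** For $m=1$ we recover the hierarchical variational inequality of [3]. The case $m=2$ is a triple hierarchical problem [4]. If $A$ is a subdifferential and $f\equiv o$, then $\mathcal O_m$ asks for the lexicographic minimizer of $m$ convex functions that is nearest to $o$.

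The following lemma reduces the problem to bounded sets.

**Lemma 3.3.** *Let $K$ be a closed ball meeting $C_0$. Define $C_j'$ by (3.1), starting from $C_0'=C_0\cap K$, and write $C_m'=\{\bar x'\}$. If either $\bar x$ or $\bar x'$ lies in the interior of $K$, then $\bar x'=\bar x$.*

*Proof.* The sets $C'_j$ are nonempty, compact and convex by Lemma 3.2. Let $x$ be whichever of the two points is interior. We show by induction that $C_j'=C_j\cap K$.

If this holds for $j-1$, then $C_j\cap K\subset C_j'$, so $x\in C_j'$ in either case. Joining points of $C_j'$ to $x$ shows that $C_j'\cap\operatorname{int}K$ is dense in $C_j'$. This dense subset lies in $C_j$ by Lemma 3.2(a), and $C_j$ is closed. □

We now specify what counts as a method. As in the inexact algorithm of [3], the data are accessed with errors.

**Definition 3.4.** Let $\mathcal P$ be a class of problems.

- A *query* is a continuous mapping $q$ from $\mathcal P$ to a metric space, together with a tolerance $\tau>0$. For a problem $P$, any point within $\tau$ of $q(P)$ is an admissible answer.
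- A *finite procedure* is a deterministic rule that makes finitely many queries, each chosen in the light of the earlier answers, and returns a point of $\mathbb M$.
- A *method with $k$ limits* is a family of finite procedures indexed by $\mathbf n\in\mathbb N^k$. Its error $e_{\mathbf n}(P)$ is the supremum, over admissible answers, of the distance from the output to $\bar x$.

The method *solves* $\mathcal P$ if (2.2) holds for every $P\in\mathcal P$. We write $h(\mathcal P)$ for the least possible $k$.

Every scheme whose approximations depend continuously on the data, and converge to $\bar x$ in a $k$-fold iterated limit, gives such a method: one queries the approximation with tolerance $1/n_1$. Condition (2.2) does not require the inner limits to exist. Corollary 4.7 shows that requiring this does not change our results.

## 4. A Method with a Bounded Number of Limits

The method rests on the following geometric fact.

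**Lemma 4.1.** *Let $S\subset C$ be nonempty compact convex sets. Let $G:\mathbb M\to\mathbb R$ be convex and equal to a constant $c$ on $S$, with $\min_CG<c$. Then for every $z\in S$ there is a unit vector $w\in L_z(C)$, orthogonal to $L_z(S)$, such that*
$$\langle\mathcal R(w,v)v,w\rangle=0\qquad\text{for all }v\in L_z(S).$$

*Proof.* For $x\in S$ put
$$\sigma(x)=\max\{-G'(x;u):u\in L_x(C),\ \|u\|\le1\}.$$
This number is positive, because $G'(x;\exp_x^{-1}y)\le G(y)-c$ for $y\in C$.

*Step 1: comparison along a segment.* Let $\gamma:[0,1]\to S$ be a geodesic, and let $w$ be a unit vector that attains $\sigma(\gamma(1))$. Put $p=\gamma(0)$ and
$$\beta(a)=\exp_{\gamma(1)}(aw),\qquad \gamma_a(t)=\exp_p\big(t\exp_p^{-1}\beta(a)\big).$$
The variation field $Y$ of $\gamma_a$ at $a=0$ is the Jacobi field with $Y(0)=0$ and $Y(1)=w$.

We claim that $Y(t)\in L_{\gamma(t)}(C)$. Since $Y$ depends linearly on its end value, it suffices to consider end values $\exp_{\gamma(1)}^{-1}y$ with $y\in C$. For these, the curve $a\mapsto\gamma_a(t)$, $0\le a\le1$, lies in $C$. Its initial velocity therefore lies in $L_{\gamma(t)}(C)$.

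By convexity,
$$G(\gamma_a(t))\le(1-t)c+tG(\beta(a)),$$
with equality at $a=0$. Differentiating gives $G'(\gamma(t);Y(t))\le-t\sigma(\gamma(1))$. Also $\|Y(t)\|\le t$, since $\|Y\|$ is convex. Hence
$$t\,\sigma(\gamma(1))\le\sigma(\gamma(t))\,\|Y(t)\|\le t\,\sigma(\gamma(t)),\qquad0<t\le1.\tag{4.1}$$

*Step 2: points of $S^\circ$.* Fix $z\in S^\circ$ and a unit vector $w$ that attains $\sigma(z)$. Let $v\in L_z(S)$ be so small that $\gamma(t)=\exp_z((t-1)v)$ lies in $S$ for $0\le t\le2$.

By (4.1), $\sigma(\gamma(t))\ge\sigma(z)$ for $0<t\le1$. The geodesic from $\gamma(2)$ to $\gamma(t)$ passes through $z$, so Step 1 applied to it gives the opposite inequality. Thus equality holds in (4.1), and $\|Y(t)\|=t$. Consequently,
$$1=\tfrac12\big(\|Y\|^2\big)''=\|Y'\|^2-\langle\mathcal R(Y,\dot\gamma)\dot\gamma,Y\rangle.$$
Since $\|Y'\|\ge\big|\,\|Y\|'\,\big|=1$ and the curvature is nonpositive, the curvature term vanishes. At $t=1$ this gives $\langle\mathcal R(w,v)v,w\rangle=0$. By homogeneity, the same holds for every $v\in L_z(S)$.

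Now let $v$ be the orthogonal projection of $w$ onto $L_z(S)$. Since $G'(z;-v)=0$, sublinearity gives $-G'(z;w-v)\ge\sigma(z)$. This forces $\|w-v\|\ge1$, so $v=0$.

*Step 3: all points of $S$.* Approximate $z$ by points of $S^\circ$ and pass to a convergent subsequence of the unit vectors. Lemma 2.2 shows that the limit has the required properties. □

**Proposition 4.2.** *Let $S\subset C$ be nonempty compact convex sets, and let $S$ be neutral for a level $\Phi$. Then $S\subset\operatorname{Sol}(\Phi,C)$ in each of the following cases:*

(a) *$\Phi$ is of type* (O) *and $\operatorname{rk}S=\operatorname{rk}C$;*

(b) *$\dim S=\dim C$.*

*Proof.* Let $\Phi$ be of type (O), and suppose that the conclusion fails. Choose $z\in S$ and a null subspace $V\subset L_z(S)$ of dimension $\operatorname{rk}S$, and take $w$ from Lemma 4.1. Its existence already contradicts (b).

For $v\in V$, the quadratic form $u\mapsto\langle\mathcal R(u,v)v,u\rangle$ is negative semidefinite. It vanishes on $V$ and at $w$, hence on $V+\mathbb Rw$. Every two-dimensional subspace of $V+\mathbb Rw$ contains a nonzero vector of $V$. Therefore $V+\mathbb Rw$ is null, which contradicts (a).

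If $\Phi$ is of type (V) and (b) holds, then $L_x(S)=L_x(C)$ for $x\in S$, by Lemma 2.2. Neutrality says that $B(x)$ is orthogonal to this subspace, so $x$ is a solution. □

Proposition 4.2 lets us recognize solutions of a level without comparing them with the rest of the feasible set. We use it to pass many levels within a single limit.

From now on, $\rho$ denotes $\operatorname{rk}$ for the class $\mathcal O_m$ and $\dim$ for the class $\mathcal V_m$. Put
$$r=\rho(\mathbb M),\qquad s=\min\{m,r\}.$$

Fix a closed ball $K$. Its nonempty compact convex subsets form a compact space in the Hausdorff distance. For $k\ge1$ and $\delta>0$, let $\mathcal C_{k,\delta}$ consist of those subsets $S$ for which there are $z\in S$ and orthonormal vectors $e_1,\dots,e_k\in T_z\mathbb M$ with
$$\delta e_1,\dots,\delta e_k\in\operatorname{conv}\big(\exp_z^{-1}S\cup(-\exp_z^{-1}S)\big).$$
When $\rho=\operatorname{rk}$, we also require $e_1,\dots,e_k$ to span a null subspace. These families do not depend on the problem, and they have the following properties.

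- $\mathcal C_{k,\delta}$ is compact, by Carathéodory's theorem and the compactness of the unit frames over $K$.
- It is stable under passing to larger compact convex subsets of $K$, and it grows as $\delta$ decreases.
- $\rho(S)\ge k$ if and only if $S\in\mathcal C_{k,\delta}$ for some $\delta>0$. Indeed, the convex hull above is a neighbourhood of $0$ in $L_z(S)$.
- $S\in\mathcal C_{1,\delta}$ if and only if $\operatorname{diam}S\ge\delta$.

Put $\Phi_0(x)=d(x,J_1^A(x))$. Let $\tilde\Phi_0,\dots,\tilde\Phi_m$ be continuous functions that approximate $\Phi_0,\dots,\Phi_m$ with uniform error at most $\tau$ on $K$ or $K\times K$. We define three operations on a pair $(i,D)$, where $0\le i\le m-1$ and $D\subset K$ is nonempty and compact.

**Skip**$(i,D;k,\delta,\varepsilon)$. For $i<j\le m-1$, let
$$\mathcal S_j=\{S\in\mathcal C_{k,\delta}:\ S\subset D,\ |\tilde\Phi_l|\le\varepsilon\text{ on }S\times S\text{ for }i<l\le j\}.$$
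If none of these families has a member, return $(i,D)$. Otherwise take the largest $j$ with $\mathcal S_j\ne\emptyset$, and return $j$ together with the union of the members of $\mathcal S_j$. This union is compact.

**Cut**$(i,D;\delta)$. Return $i+1$ and the set
$$\{x\in D:\tilde\Phi_{i+1}(x,y)\ge-\delta\text{ for all }y\in D\}.$$

**Pick**$(i,D)$. Return a point of $D$ that minimizes $x\mapsto\max_{y\in D}\big(-\tilde\Phi_{i+1}(x,y)\big)$.

In the next lemma we assume that $K$ meets $A^{-1}(\mathbf0)$, and $C_0,\dots,C_m$ denote the truncated sets of Lemma 3.3. An *$\eta$-enclosure* of $C_i$ is a compact set $D\subset K$ that contains $C_i$ and lies within distance $\eta$ of it.

**Lemma 4.3.** *Let $0\le i\le m-1$ and $\eta>0$.*

(a) *Suppose that $i=m-1$ or $\rho(C_i)\le k$. For $\delta>0$, let $j(\delta)$ be the largest $j\in\{i+1,\dots,m-1\}$ with $C_j\in\mathcal C_{k,\delta}$, and put $j(\delta)=i$ if there is none. There is $\theta>0$ such that, if $D$ is a $\theta$-enclosure of $C_i$ and $\tau\le\varepsilon\le\theta$, then* Skip *returns $j(\delta)$ and an $\eta$-enclosure of $C_{j(\delta)}$.*

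(b) *For every sufficiently small $\delta>0$ there is $\theta>0$ such that, if $D$ is a $\theta$-enclosure of $C_i$ and $\tau\le\theta$, then* Cut *returns an $\eta$-enclosure of $C_{i+1}$.*

(c) *There is $\theta>0$ such that, if $D$ is a $\theta$-enclosure of $C_i$ and $\tau\le\theta$, then* Pick *returns a point within $\eta$ of $C_{i+1}$.*

*Proof.* (a) The case $i=m-1$ is trivial. If $j(\delta)>i$, then $C_{j(\delta)}\in\mathcal S_{j(\delta)}$, because this set is neutral for $\Phi_1,\dots,\Phi_{j(\delta)}$.

Conversely, fix $j>i$ and consider members $S_\nu$ of $\mathcal S_j$ for a sequence of inputs with $\theta_\nu\to0$. Any Hausdorff cluster point $S$ belongs to $\mathcal C_{k,\delta}$, lies in $C_i$, and is neutral for $\Phi_{i+1},\dots,\Phi_j$. If $S\subset C_{l-1}$ with $i<l\le j$, then
$$k\le\rho(S)\le\rho(C_{l-1})\le k.$$
Proposition 4.2 then gives $S\subset C_l$. By induction $S\subset C_j$, and so $C_j\in\mathcal C_{k,\delta}$.

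It follows by compactness that, for small $\theta$, the families $\mathcal S_j$ with $j>j(\delta)$ are empty. It also follows that, if $j(\delta)>i$, all members of $\mathcal S_{j(\delta)}$ lie within $\eta$ of $C_{j(\delta)}$. Taking also $\theta\le\eta$ proves (a).

(b) For fixed $\delta$ and small $\theta$, uniform continuity shows that every point of $C_{i+1}$ survives the cut. Conversely, every surviving point $x$ satisfies
$$d(x,C_i)\le\theta,\qquad\Phi_{i+1}(x,y)\ge-\delta-\theta\quad\text{for all }y\in C_i.$$
As $\delta,\theta\to0$, all cluster points of such points lie in $C_{i+1}$.

(c) At a point of $C_{i+1}\subset D$, the function being minimized tends to zero as $\theta\to0$. The chosen point therefore satisfies the two inequalities in (b), with a number $\delta$ that tends to zero with $\theta$. The same compactness argument applies. □

**Algorithm 4.4.** Fix $o\in\mathbb M$. Given $\mathbf n\in\mathbb N^s$, put $\varepsilon_a=1/n_a$, and obtain approximations $\tilde\Phi_j$ with error $\tau=\varepsilon_1$ on the closed ball of radius $n_s$ about $o$. For $R=1,\dots,n_s$, perform Steps 1–4 in the closed ball $K$ of radius $R$ about $o$. Abandon this value of $R$ if $D$ becomes empty.

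1. Set $i=0$ and $D=\{x\in K:\tilde\Phi_0(x)\le\varepsilon_1\}$.
2. For $a=1,\dots,s-1$, replace $(i,D)$ by $\operatorname{Skip}(i,D;r-a+1,\varepsilon_{a+1},\varepsilon_a)$. Then, if $i<m-1$, replace it by $\operatorname{Cut}(i,D;\varepsilon_{a+1})$.
3. For $q=1,\dots,n_s$, put $x_q=\operatorname{Pick}\big(\operatorname{Skip}(i,D;1,2^{-q},\varepsilon_s)\big)$.
4. Let $q^*\le n_s$ be the largest integer such that $d(x_p,x_{p'})\le2^{1-p}$ whenever $p\le p'\le q^*$. Put $x^R=x_{q^*}$.

Return $x^R$ for the smallest non-abandoned $R$ with $d(o,x^R)\le R-\frac12$. If there is none, return $o$.

The selection rule in Step 4 is borrowed from Lepskii [17]. It avoids an additional limit for the diameter threshold.

**Theorem 4.5.** *Algorithm 4.4 solves $\mathcal O_m$ when $\rho=\operatorname{rk}$, and it solves $\mathcal V_m$ when $\rho=\dim$. Consequently,*
$$h(\mathcal O_m)\le\min\{m,\operatorname{rk}\mathbb M\},\qquad h(\mathcal V_m)\le\min\{m,\dim\mathbb M\}.$$

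*Proof.* Fix a problem. All statements below hold uniformly over the admissible approximations. First fix a radius $R$ for which $K$ meets $A^{-1}(\mathbf0)$. Use the truncated sets $C_j$, and write $C_m=\{\bar x_R\}$.

*Claim.* For $a=0,\dots,s-1$ there is an index $i_a\le m-1$ with the following two properties.

- Either $i_a=m-1$, or $i_a\ge a$ and $\rho(C_{i_a})\le r-a$.
- For every $\eta>0$, eventually in $(n_1,\dots,n_{a+1})$, the state after $a$ rounds of Step 2 consists of $i_a$ and an $\eta$-enclosure of $C_{i_a}$.

For $a=0$, take $i_0=0$ and note that $C_0\subset D\subset\{x\in K:\Phi_0(x)\le2\varepsilon_1\}$.

Suppose that the claim holds for $a-1$. Apply Lemma 4.3(a) with $i=i_{a-1}$ and $k=r-a+1$. For all small $\delta$, the index $j(\delta)$ has a constant value $j^*$. If $j^*=m-1$, put $i_a=m-1$. Otherwise put $i_a=j^*+1$. In the latter case $C_{i_a}$ belongs to no $\mathcal C_{k,\delta}$, so $\rho(C_{i_a})\le r-a$. Also $i_a\ge i_{a-1}+1\ge a$.

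Given $\eta$, fix $n_{a+1}$ so large that $\delta=\varepsilon_{a+1}$ satisfies $j(\delta)=j^*$ and is small enough for Lemma 4.3(b). For this fixed $\delta$, parts (a) and (b) of the lemma provide $\theta>0$ with the following property. If round $a$ starts from a $\theta$-enclosure of $C_{i_{a-1}}$ and $\varepsilon_1\le\varepsilon_a\le\theta$, then it produces $i_a$ and an $\eta$-enclosure of $C_{i_a}$. These conditions hold eventually in $(n_1,\dots,n_a)$. This proves the claim.

After Step 2 we have $i_{s-1}=m-1$ or $\rho(C_{i_{s-1}})\le1$, because $s=m$ or $s=r$. Lemma 4.3(a) therefore applies with $k=1$ and $\delta=2^{-q}$.

The set $C_{j(\delta)+1}$ contains $\bar x_R$ and has diameter less than $2^{-q}$. This follows from the maximality of $j(\delta)$, or from the fact that $C_m$ is a singleton. By Lemma 4.3(a) and (c), for each fixed $q$ we eventually have
$$d(x_q,\bar x_R)\le2^{-q}.$$
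For a fixed $p$, these inequalities eventually hold for all $q\le p$. Then $q^*\ge p$, and
$$d(x^R,\bar x_R)\le d(x_{q^*},x_p)+d(x_p,\bar x_R)\le3\cdot2^{-p}.$$
Thus $x^R$ converges to $\bar x_R$ in the sense of (2.2).

Finally, choose an integer $R_0\ge d(o,\bar x)+1$, and consider the finitely many radii $R\le R_0$.

- If the ball misses $A^{-1}(\mathbf0)$, the radius is eventually abandoned in Step 1.
- If $d(o,\bar x_R)=R$, the radius is eventually rejected.
- In all other cases $\bar x_R=\bar x$, by Lemma 3.3.

Lemma 3.3 also gives $\bar x_{R_0}=\bar x$, so $R_0$ eventually passes the final test. The returned point therefore converges to $\bar x$. □

**Remark 4.6.** For $\mathcal O_m$, finitely many approximate point evaluations of $J_1^A$, $G_j$ and $f$ suffice. The functions $\Phi_j$ are locally Lipschitz, so one may sample them on an $\varepsilon_1^2$-net with accuracy $\varepsilon_1^2$ and interpolate by a partition of unity. The resulting error is eventually at most $\varepsilon_1$. The same applies to locally Lipschitz fields $B_j$. The operation Skip is an exhaustive search, and we make no claim about its cost.

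**Corollary 4.7.** *On each of the two classes, the solution mapping $P\mapsto\bar x$ is an $s$-fold iterated pointwise limit of continuous mappings, with all inner limits existing.*

*Proof.* Fix $\mathbf n$. For each problem $P$, let $y_P$ be an output of Algorithm 4.4 with exact data. This point is an admissible output for every problem in a neighbourhood $U_P$ of $P$.

Identify $\mathbb M$ with a Euclidean space by $\exp_o^{-1}$. Average the points $y_P$ using a partition of unity subordinate to the cover $(U_P)$. This gives continuous mappings that converge to $\bar x$ in the sense of (2.2), by Theorem 4.5.

Apply Lemma 2.4 to their coordinates and to the negatives of their coordinates. It shows that preimages of open sets under each coordinate of $\bar x$ are $\Sigma_{s+1}$. By the Lebesgue–Hausdorff–Banach theorem [15, Theorems 24.3 and 24.10], a real function with this property on a separable metrizable space is an $s$-fold iterated pointwise limit of continuous functions. □

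## 5. Lower Bounds

We now show that no method can improve on Algorithm 4.4 in the model geometries. The obstruction persists even if a fixed positive error is allowed in the answer.

**Theorem 5.1.** *Let $1\le s\le m$, and assume one of the following:*

(a) *a Euclidean cube $[0,\ell]^s$, $\ell>0$, embeds isometrically in $\mathbb M$;*

(b) *$\mathbb M$ is a real hyperbolic space of dimension at least $s$.*

*Then there are $c>0$ and a compact class $\mathcal P_0$, contained in $\mathcal O_m$ in case* (a) *and in $\mathcal V_m$ in case* (b), *with the following property. For every method with $k<s$ limits, some $P\in\mathcal P_0$ satisfies*
$$\limsup_{n_k\to\infty}\cdots\limsup_{n_1\to\infty}e_{\mathbf n}(P)\ge c.$$
*Within $\mathcal P_0$, the intermediate levels are fixed, $f$ is a fixed constant mapping, and $A=\nabla F$ for a convex $C^1$ function $F$. Values of $F$, $\nabla F$ and all resolvents $J_\lambda^A$ are among the permitted queries.*

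*Proof.* *Step 1: coordinates.* We construct an embedding $\iota:[0,1]^s\to\mathbb M$ and levels $\Phi_1,\dots,\Phi_{s-1}$ with three properties. The embedding maps segments onto geodesic segments. The distance $d(\iota(0),\iota(t))$ is a strictly increasing function of $|t|$. Finally, for every nonempty compact convex $Q\subset[0,1]^s$,
$$\operatorname{Sol}(\Phi_j,\iota(Q))=\iota\big(\operatorname*{argmin}_{t\in Q}t_j\big).\tag{5.1}$$

In case (a), let $\iota$ parametrize the given cube linearly. Let $G_j$ be the squared distance to the face $\iota(\{t_j=0\})$. Then $G_j$ is convex and $G_j(\iota(t))=\ell^2t_j^2$, which gives (5.1).

In case (b), normalize the curvature to $-1$ and use the hyperboloid model, with form $[x,y]=-x_0y_0+\sum_ix_iy_i$. In the Klein coordinates $x_i/x_0$, geodesics are straight, and distance from the centre increases with the Euclidean norm. Let $\iota$ parametrize a small coordinate cube with a vertex at the centre. Put $B_j(x)=x_je_0+x_0e_j$. For $x\ne y$,
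$$\langle B_j(x),\exp_x^{-1}y\rangle=\frac{d(x,y)}{\sinh d(x,y)}\,x_0y_0\Big(\frac{y_j}{y_0}-\frac{x_j}{x_0}\Big).$$
This expression is antisymmetric in $x$ and $y$. Hence $B_j$ is monotone, and (5.1) holds.

In both cases, take $\Phi_s=\dots=\Phi_{m-1}=0$ and $f\equiv\iota(0)$.

*Step 2: encoding a Borel set.* Choose a $\Sigma_s$ set $E\subset\Omega$ that is not $\Pi_s$. Unfolding the definition gives sets $E_p$, indexed by words $p$ in $\mathbb N$ of length at most $s$, such that
$$E_\emptyset=E,\qquad E_p=\bigcup_{q\in\mathbb N}(\Omega\setminus E_{p,q})\quad\text{if }|p|<s,$$
and $E_p$ is clopen if $|p|=s$.

For $\omega\in\Omega$, put $a_0(p)=\mathbf 1_{E_p}(\omega)$ for $|p|=s$. Consider the tuples $(a_1,\dots,a_s)$ with $a_l\in\{0,1\}^{\mathbb N^{s-l}}$ that satisfy
$$a_l(p)+a_{l-1}(p,q)\ge1\qquad(1\le l\le s,\ p\in\mathbb N^{s-l},\ q\in\mathbb N).\tag{5.2}$$
For each $l$, choose positive weights $c_p$, $p\in\mathbb N^{s-l}$, with sum $1$, and put $t_l=\sum_pc_pa_l(p)$. Let $T(\omega)\subset[0,1]^s$ be the compact set of all resulting vectors $t$. Put $Q(\omega)=\operatorname{conv}T(\omega)$.

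Given $a_{l-1}$, the pointwise smallest permitted choice of $a_l$ is
$$a_l(p)=\max_q\big(1-a_{l-1}(p,q)\big).$$
This choice can be completed to a solution of (5.2) by setting all later variables equal to $1$. Since the weights are positive, it is the only choice that minimizes $t_l$.

Minimizing $t_1,t_2,\dots,t_s$ in turn over $T(\omega)$ therefore gives $a_l(p)=\mathbf1_{E_p}(\omega)$ at every stage. In particular, it gives $t_s=\mathbf1_E(\omega)$. The result over $Q(\omega)$ is the same, because minimizing a linear function commutes with taking the convex hull of a compact set.

*Step 3: the lower level.* Enumerate the constraints (5.2), and define $Q_N(\omega)$ as above using only the first $N$ of them. Each $Q_N$ is a locally constant function of $\omega$. By compactness, the sets $Q_N(\omega)$ decrease to $Q(\omega)$. Put
$$F_\omega(x)=\sum_{N\ge1}2^{-N}d^2\big(x,\iota(Q_N(\omega))\big),\qquad A_\omega=\nabla F_\omega.$$
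The function $F_\omega$ is convex and $C^1$, and $A_\omega^{-1}(\mathbf0)=\iota(Q(\omega))$.

The series and its gradient converge uniformly for $\omega\in\Omega$ and $x$ in bounded sets. Hence $F_\omega$ and $\nabla F_\omega$ depend continuously on $\omega$. So do the resolvents, since $J^{A_\omega}_\lambda(x)$ minimizes the strongly convex function $F_\omega+d^2(x,\cdot)/(2\lambda)$. We obtain a continuous family of problems $P_\omega$, and we let $\mathcal P_0$ be its image.

By (5.1), the set $C_{m-1}$ is the image of a segment, possibly a point, on which only $t_s$ varies. Its nearest point to $\iota(0)$ has the least value of $t_s$. Thus the solution of $P_\omega$ has last coordinate $\mathbf1_E(\omega)$.

Let $Z=\iota(\{t_s=0\})$, and let $2c>0$ be the distance between $Z$ and $\iota(\{t_s=1\})$. Then
$$d(\bar x(\omega),Z)=0\ \text{ for }\omega\notin E,\qquad d(\bar x(\omega),Z)\ge2c\ \text{ for }\omega\in E.\tag{5.3}$$

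*Step 4: answering the queries.* Each query is a uniformly continuous function of $\omega$. Given its tolerance, we can therefore answer it using only finitely many digits of $\omega$: replace all later digits by zero and return the exact value for that sequence. Fix such an answering rule.

A finite procedure then uses only finitely many digits, and it has the same run for all sequences sharing those digits. Hence its output $\Gamma_{\mathbf n}(\omega)$ is locally constant in $\omega$.

Suppose that a method with $k<s$ limits has iterated upper error less than $c$ for every $\omega$. Apply Lemma 2.4 to
$$u_{\mathbf n}(\omega)=d(\Gamma_{\mathbf n}(\omega),Z).$$
The resulting function $u$ lies between the iterated lower and upper limits of $u_{\mathbf n}$. By (5.3), $u<c$ outside $E$ and $u>c$ on $E$. Therefore $\Omega\setminus E=\{u<c\}$ belongs to $\Sigma_{k+1}\subset\Sigma_s$. This contradicts the choice of $E$. □

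Combining Theorems 4.5 and 5.1 gives the main result.

**Theorem 5.2.** *Let $m\ge1$.*

(a) *If $\mathbb M$ is a symmetric Hadamard manifold, then*
$$h(\mathcal O_m)=\min\{m,\operatorname{rank}\mathbb M\}.$$

(b) *If $\mathbb M$ has constant curvature, then*
$$h(\mathcal V_m)=\min\{m,\dim\mathbb M\}.$$

*In both cases, the same number is the least $k$ for which the solution mapping is a $k$-fold iterated pointwise limit of continuous mappings.*

*Proof.* The upper bounds are Theorem 4.5 and Corollary 4.7. A symmetric space contains a flat whose dimension is its rank, so Theorem 5.1(a) gives the lower bound in (a). It also gives the Euclidean case of (b), since $\mathcal O_m\subset\mathcal V_m$. The hyperbolic case follows from Theorem 5.1(b). An iterated limit of continuous mappings defines a method, so the lower bounds apply to the last assertion as well. □

In particular, the explicit method of [3] has no universally convergent single-loop extension to one more level when a flat square is present.

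**Corollary 5.3.** *Suppose that a Euclidean square embeds isometrically in $\mathbb M$. Prescribe $x_1\in\mathbb M$, real sequences $(\alpha_n)$ and $(\beta_n)$, and a positive sequence $(\lambda_n)$. Then there is a problem in $\mathcal O_2$, with $G$ of class $C^1$, for which the iteration*
$$x_{n+1}=J_{\lambda_n}^A\Big(\exp_{x_n}\big(\alpha_n\exp_{x_n}^{-1}f(x_n)-\beta_n\nabla G(x_n)\big)\Big)$$
*does not converge to $\bar x$.*

*Proof.* Each iterate is continuous on the class $\mathcal P_0$ of Theorem 5.1(a) with $s=m=2$. Convergence throughout this class would give a method with one limit. □

## 6. Examples

**Example 6.1.** In $\mathbb R^2$, let $C_0$ be the triangle with vertices $(0,0)$, $(0,1)$ and $(-b,1)$, where $b\ge0$. Take $G(t)=t_1$ and $f\equiv(0,0)$. Then
$$\bar x=(0,0)\ \text{ if }b=0,\qquad\bar x=(-b,1)\ \text{ if }b>0.$$
When $C_0$ is known only through outer approximations, one limit determines $b$ and a second decides whether $b=0$. Theorem 4.5 shows that no problem in the plane needs a third limit, however many levels it has.

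A small copy of this triangle in the Klein disc, with the field $B_1$ from Theorem 5.1 in place of $G$, has the same behaviour. By Lemma 4.1, no convex function on the hyperbolic plane can play the role of $B_1$.

**Example 6.2.** Suppose that $\mathbb M$ is the product of $\mathbb R^e$ and $q$ Hadamard manifolds of dimension at least two and negative sectional curvature. These factors need not be symmetric. A null subspace projects to a subspace of dimension at most one in each curved factor, so $\operatorname{rk}\mathbb M\le e+q$. The product of $\mathbb R^e$ with one geodesic from each factor is a flat of that dimension. Hence
$$h(\mathcal O_m)=\min\{m,e+q\}.$$

The following table lists the values for three standard spaces. The positive definite matrices carry the affine-invariant metric.

| $\mathbb M$ | $h(\mathcal O_m)$ | $h(\mathcal V_m)$ |
|---|---|---|
| $\mathbb R^n$ | $\min\{m,n\}$ | $\min\{m,n\}$ |
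| real hyperbolic space $\mathbb H^n$ | $1$ | $\min\{m,n\}$ |
| $p\times p$ positive definite matrices | $\min\{m,p\}$ | between $\min\{m,p\}$ and $\min\{m,p(p+1)/2\}$ |

We have not determined $h(\mathcal V_m)$ for general symmetric spaces. Nor have we determined $h(\mathcal O_m)$ in general when the curvature rank exceeds the dimension of every flat cube.
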